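# A Short Proof of the $O(\sqrt nL)$ Bound for the Liu–Wu Mehrotra-Type Predictor-Corrector Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Wu proved that their Mehrotra-type predictor-corrector algorithm for linear programming needs $O(\sqrt nL)$ iterations. Their theorem assumes a strictly feasible starting point in the Ai–Zhang neighborhood $N(\tau,\beta)$, centering parameter $\tau\le 1/4$, and $\beta\le 1/2$. This note gives a self-contained proof with one lemma and no case distinction on the coordinates. The proof lowers the constant in the iteration bound from $4\sqrt2$ to $8/3$. It also gives an $O(\sqrt nL)$ bound for all fixed $\tau,\beta\in(0,1)$.

**Key words:** linear programming, interior point methods, Mehrotra-type predictor-corrector algorithm, wide neighborhood, polynomial complexity.

## 0 Introduction

Consider the primal-dual pair of linear programs

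$$
\begin{aligned}
&(\mathrm P)\quad \min\ c^Tx\quad \text{s.t. } Ax=b,\ x\ge0,\\
&(\mathrm D)\quad \max\ b^Ty\quad \text{s.t. } A^Ty+s=c,\ s\ge0,
\end{aligned}\tag{1}
$$

with $A\in\mathbb R^{m\times n}$. Let $F_{++}$ be the set of feasible triples $(x,y,s)$ with $x,s>0$. A feasible triple is optimal exactly when its duality gap $x^Ts$ is zero. The central path consists of the points satisfying

$$(x,y,s)\in F_{++},\qquad xs=\mu e,\qquad \mu>0.\tag{2}$$

Path-following methods drive the gap to zero while staying in a neighborhood of this path.

The classical iteration bounds are $O(\sqrt nL)$ in a narrow neighborhood and $O(nL)$ in a wide one. Here $L=\log((x^0)^Ts^0/\varepsilon)$, where $\varepsilon$ is the required gap. Ai and Zhang [1] reached $O(\sqrt nL)$ in a wide neighborhood by giving separate step sizes to two parts of the Newton direction. Practical codes usually add the second-order corrector of Mehrotra [2]. Salahi, Peng and Terlaky [3] proved an $O(nL)$ bound for a safeguarded variant in which the corrector is damped by the predictor step size. Liu, Liu and Cong [4] added a second-order corrector to the Ai–Zhang method and kept the bound $O(\sqrt nL)$. Related methods for complementarity problems are studied in [5, 6].

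Liu and Wu [7] combined the Ai–Zhang directions with the damped corrector of [3]. Their main result [7, Theorem 2] is an $O(\sqrt nL)$ bound for this algorithm. Their proof uses six lemmas, a further positivity lemma from [4], and two partitions of the index set. This note proves their theorem from one lemma, without invoking any of those results. Three changes account for the saving.

1. The corrector is compared with the *excess* $(xs-\tau\mu e)^+$, rather than with $xs$. For the step sizes used, the corrected predictor then consumes at most this excess in the linearized products. One vector inequality replaces the case analysis in [7, (16), (17) and Lemma 5].
2. The upper and lower bounds on the corrector are multiplied and summed. This gives its norm at once, and replaces [7, Lemma 2 and (15)].
3. The new point is measured against the *old* target $\tau\mu$. A single estimate then gives both positivity and membership in the neighborhood. Neither the positivity lemma nor the lower bound [7, (19)] on the new gap is needed.

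The device in item 2 is the one behind the Bhatia–Davis variance inequality [8]. The bound on the Newton error, the use of disjoint supports, the gap estimate and the rescaling from the old gap to the new one follow the analysis of Ai and Zhang [1]. The lower bound on the corrector comes from [3, 7], and the continuity argument for positivity is standard. Each of these is proved below where it is used.

**Notation and assumptions.** The all-ones vector is $e$, and $\|\cdot\|$ is the Euclidean norm. Products, quotients, square roots and inequalities of vectors are componentwise, as is $u^+=\max\{u,0\}$. For $w>0$, put $\|u\|_w=\|u/\sqrt w\|$. As in [7], assume that $F_{++}\neq\emptyset$ and $\operatorname{rank}A=m$.

## 1 The Mehrotra-type predictor-corrector algorithm

For $\tau,\beta\in(0,1)$, the Ai–Zhang neighborhood is

$$N(\tau,\beta)=\Big\{(x,y,s)\in F_{++}:\ \Big\|\Big(e-\frac{xs}{\tau\mu}\Big)^+\Big\|\le\beta\Big\},\qquad \mu=\frac{x^Ts}{n}.\tag{3}$$

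The parameters of [7] are $\tau_1=\tau$ and $\tau_2=(1-\beta)\tau$. As in [7, Theorem 2], the same $\tau$ serves as the centering parameter.

Given a point $(x,y,s)\in N(\tau,\beta)$, write

$$w=xs,\qquad \nu=\tau\mu,\qquad p=(\nu e-w)^+,\qquad q=(w-\nu e)^+.$$

Thus $p$ is the deficit and $q$ is the excess of $w$ relative to the target $\nu$. They have disjoint supports, and

$$w+p-q=\nu e,\qquad 0\le q\le w,\qquad \|p\|\le\beta\nu,\qquad w\ge(1-\beta)\nu e.\tag{4}$$

For $r\in\mathbb R^n$, let $\Delta(r)=(\Delta x,\Delta y,\Delta s)$ be the unique solution of the Newton system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=r.\tag{5}$$

It is linear in $r$ and satisfies

$$e^T(\Delta x\Delta s)=0,\qquad \Delta x\Delta s\le\frac{r^2}{4w}.\tag{6}$$

Indeed, $\Delta x^T\Delta s=-(A\Delta x)^T\Delta y=0$ and $r^2-4w\Delta x\Delta s=(s\Delta x-x\Delta s)^2$.

The two Ai–Zhang directions are $\Delta(p)$ and $\Delta(-q)=(\Delta x_-,\Delta y_-,\Delta s_-)$. The corrector direction is $\Delta(-d)$, where

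$$d=\alpha_a\Delta x_-\Delta s_-,\qquad \alpha_a=\max\{t\in[0,1]:x+t\Delta x_-\ge0,\ s+t\Delta s_-\ge0\}.\tag{7}$$

Since $x,s>0$, we have $\alpha_a>0$. For $\alpha=(\alpha_1,\alpha_2)\in[0,1]^2$, the step is $\alpha_1(\Delta(-q)+\Delta(-d))+\alpha_2\Delta(p)$. By linearity, it leads to the point

$$(x(\alpha),y(\alpha),s(\alpha))=(x,y,s)+\Delta(z),\qquad z=\alpha_2p-\alpha_1(q+d).\tag{8}$$

Call $\alpha$ *admissible* if this point lies in $N(\tau,\beta)$, and put $\mu(\alpha)=x(\alpha)^Ts(\alpha)/n$. The step sizes come from the plane search

$$\min\{\mu(\alpha):\ \alpha\in[0,1]^2\text{ admissible}\}.\tag{9}$$

By the last inequality in (4), a limit of points of $N(\tau,\beta)$ lies in $N(\tau,\beta)$ if its gap is positive. So the minimum in (9) is attained unless the infimum is zero. In that event, take any admissible $\alpha$ with $n\mu(\alpha)\le\varepsilon$, which ends the run.

**Algorithm 1** (Liu and Wu [7])

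- **Step 0.** Choose $\varepsilon>0$, $\tau,\beta\in(0,1)$ and $(x^0,y^0,s^0)\in N(\tau,\beta)$. Set $k=0$.
- **Step 1.** Stop if $(x^k)^Ts^k\le\varepsilon$.
- **Step 2 (predictor).** At $(x^k,y^k,s^k)$, compute $\Delta(-q)$, $\Delta(p)$ and $\alpha_a$.
- **Step 3 (corrector).** Compute $\Delta(-d)$ and choose $\alpha$ by (9).
- **Step 4.** Take the point (8) as $(x^{k+1},y^{k+1},s^{k+1})$, increase $k$ by one, and return to Step 1.

The analysis needs only three properties of the corrector.

**Lemma 1.** *For $(x,y,s)\in N(\tau,\beta)$, the vector $d$ in (7) satisfies*

$$e^Td=0,\qquad d\le q/4,\qquad \|d\|_w^2\le n\mu/4.$$

**Proof.** Apply (6) with $r=-q$ and use $0\le q\le w$. This gives $e^Td=0$ and $4d\le\alpha_aq\le\alpha_aw$, which proves the first two claims. By the definition of $\alpha_a$,

$$0\le(x+\alpha_a\Delta x_-)(s+\alpha_a\Delta s_-)=w-\alpha_aq+\alpha_ad\le w+\alpha_ad.$$

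Multiply the nonnegative vectors $\alpha_aw-4d$ and $w+\alpha_ad$, divide by $w$, and sum. The terms linear in $d$ sum to zero, so

$$0\le e^T\frac{(\alpha_aw-4d)(w+\alpha_ad)}{w}=\alpha_a\big(n\mu-4\|d\|_w^2\big).\qquad\blacksquare$$

From now on, $(\Delta x,\Delta y,\Delta s)$ denotes the whole step $\Delta(z)$. Then

$$x(\alpha)s(\alpha)=w+z+\Delta x\Delta s,\qquad n\mu(\alpha)=n\mu-\alpha_1e^Tq+\alpha_2e^Tp,\tag{10}$$

where the second identity uses (6) and $e^Td=0$. We have $e^Tq\ge e^T(w-\nu e)=(1-\tau)n\mu$ and $e^Tp\le\sqrt n\,\|p\|\le\sqrt n\,\beta\tau\mu$. Hence

$$\mu(\alpha)\le\Big(1-(1-\tau)\alpha_1+\frac{\alpha_2\beta\tau}{\sqrt n}\Big)\mu.\tag{11}$$

**Theorem 1.** *Let $\tau,\beta\in(0,1)$ and $(x,y,s)\in N(\tau,\beta)$. Suppose that $\alpha\in[0,1]^2$ satisfies*

$$n\alpha_1^2/\tau\ \le\ \alpha_2\beta\ \le\ 1-\beta\tag{12}$$

*and that $\mu(\alpha)\le\mu$. Then $(x(\alpha),y(\alpha),s(\alpha))\in N(\tau,\beta)$.*

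**Proof.** We first bound the linear part $w+z$ in (10). By (12), $\alpha_1^2\le\min\{\beta,1-\beta\}\le1/2$, so $\alpha_1\le4/5$. Lemma 1 then gives $\alpha_1(q+d)\le q$. Therefore

$$w+z\ \ge\ w+\alpha_2p-q\ =\ \nu e-(1-\alpha_2)p.\tag{13}$$

To bound the quadratic part, put $\delta=\alpha_2\beta\nu$. Condition (12) reads $\alpha_1^2n\mu\le\delta\le(1-\beta)\nu$. By (4) and Lemma 1,

$$\|\alpha_2p\|_w^2\le\frac{\delta^2}{(1-\beta)\nu}\le\delta,\qquad \|\alpha_1q\|_w^2\le\alpha_1^2n\mu\le\delta,\qquad \|\alpha_1d\|_w^2\le\frac\delta4.$$

Since $p$ and $q$ have disjoint supports, $\|z\|_w\le\sqrt{2\delta}+\frac12\sqrt\delta\le2\sqrt\delta$. Now (6) gives

$$\|(-\Delta x\Delta s)^+\|\le e^T(-\Delta x\Delta s)^+=e^T(\Delta x\Delta s)^+\le\tfrac14\|z\|_w^2\le\delta.\tag{14}$$

Together, (10), (13) and (14) yield

$$\|(\nu e-x(\alpha)s(\alpha))^+\|\le(1-\alpha_2)\|p\|+\delta\le\beta\nu.\tag{15}$$

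The derivation of (15) did not use $\mu(\alpha)\le\mu$, and (12) remains true for $t\alpha$ when $0\le t\le1$. Hence $x(t\alpha)s(t\alpha)\ge(1-\beta)\nu e>0$ for all such $t$. No coordinate vanishes along this segment, so $x(\alpha),s(\alpha)>0$ by continuity. The equality constraints are preserved by (5). Finally, $0<\tau\mu(\alpha)\le\nu$, so (15) gives

$$\Big\|\Big(e-\frac{x(\alpha)s(\alpha)}{\tau\mu(\alpha)}\Big)^+\Big\|\le\Big\|\Big(e-\frac{x(\alpha)s(\alpha)}{\nu}\Big)^+\Big\|\le\beta.\qquad\blacksquare$$

## 2 Polynomial complexity of the algorithm

**Theorem 2.** *Let $\tau,\beta\in(0,1)$, $(x^0,y^0,s^0)\in N(\tau,\beta)$ and $0<\varepsilon<(x^0)^Ts^0$. Let $\theta$ be any number with*

$$0<\theta\le\min\Big\{1,\ \frac{1-\beta}{\beta},\ \frac{(1-\tau)^2}{4\beta\tau}\Big\}.\tag{16}$$

*Then Algorithm 1 stops after at most*

$$K=\Big\lceil\frac{2}{1-\tau}\sqrt{\frac{n}{\theta\beta\tau}}\ \log\frac{(x^0)^Ts^0}{\varepsilon}\Big\rceil$$

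*iterations. In particular, if $\tau\le1/4$ and $\beta\le1/2$, it stops after at most*

$$\Big\lceil\frac83\sqrt{\frac{n}{\beta\tau}}\ \log\frac{(x^0)^Ts^0}{\varepsilon}\Big\rceil$$

*iterations.*

**Proof.** At any iterate, consider $\hat\alpha=(\sqrt{\theta\beta\tau/n},\ \theta)\in[0,1]^2$. By (16), it satisfies (12). Also $\sqrt{\theta\beta\tau}\le(1-\tau)/2$, so (11) gives

$$\mu(\hat\alpha)\le\Big(1-\big(1-\tau-\sqrt{\theta\beta\tau}\big)\hat\alpha_1\Big)\mu\le(1-\rho)\mu,\qquad \rho=\frac{1-\tau}{2}\sqrt{\frac{\theta\beta\tau}{n}}.$$

By Theorem 1, $\hat\alpha$ is admissible, so a minimizer in (9) has $\mu(\alpha)\le(1-\rho)\mu$. If the algorithm had not stopped after $K$ iterations, we would have

$$\varepsilon<(x^K)^Ts^K\le(1-\rho)^K(x^0)^Ts^0\le\exp(-\rho K)\,(x^0)^Ts^0\le\varepsilon,$$

a contradiction.

If $\tau\le1/4$ and $\beta\le1/2$, then $(1-\beta)/\beta\ge1$ and $(1-\tau)^2/(4\beta\tau)\ge9/8$. So we may take $\theta=1$, and $2/(1-\tau)\le8/3$. $\blacksquare$

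The last assertion is [7, Theorem 2], with $8/3$ in place of the constant $4\sqrt2$ obtained in its proof.

Liu and Wu also consider a cheaper step rule, which fixes $\alpha_2=\theta$ and takes the largest admissible $\alpha_1$. Use the same convention as in (9) if the gap can be made arbitrarily small. By (10), $\mu(\alpha)$ decreases in $\alpha_1$, so the largest admissible $\alpha_1$ does at least as well as $\hat\alpha_1$. The bound $K$ therefore holds for this rule whenever $\theta$ satisfies (16). For $\tau\le1/4$ and $\beta\le1/2$, this covers every $\theta\in(0,1]$, as in [7].
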